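# A Bourgain Theorem for Piecewise-Linear Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Many distances between objects of bounded size, such as multisets, graphs and finite metric spaces, are piecewise-linear functions of the numbers that describe the objects. Whether such a distance has a bi-Lipschitz embedding into Hilbert space has so far been decided one distance at a time. This paper settles the question for the whole class: every piecewise-linear pseudometric on a polyhedron has such an embedding. With $n$ parameters and $b$-bit rational coefficients, the distortion is polynomial in $n$ and $b$, regardless of the number of linear pieces. For fixed $n$ it is $O(b)$, which is optimal. In particular, the Gromov–Hausdorff and Gromov–Prokhorov distances between $N$-point spaces embed with distortion polynomial in $N$. The proof builds on a quantitative form of a lemma of Sverdlov, Davidson, Dym and Amir.

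## 1 Introduction

A basic problem in metric geometry is to determine which metric spaces embed bi-Lipschitzly into Hilbert space, and with what distortion. For finite spaces, Bourgain [2] showed that $N$ points always embed with distortion $O(\log N)$, and this is optimal [3].

The spaces that arise in data analysis are usually infinite, but have finitely many parameters. An object is a vector in $\mathbb R^n$, and a distance is computed by optimizing over matchings or correspondences. Such distances are often piecewise linear. Embeddings are known in several cases, including quotients by finite groups [5, 6] and persistence diagrams of bounded size [4], each by its own argument. Other cases have remained open. For the Gromov–Hausdorff distance between $N$-point spaces, the best result we know of is Zava's coarse embedding [7].

In their work on graph neural networks, Sverdlov et al. [1] observed that two nonnegative piecewise-linear functions on a polytope are comparable whenever they have the same zeros. Hence a piecewise-linear map that separates exactly the right pairs is automatically bi-Lipschitz. However, such a map need not exist, and when it does, this argument can give exponentially large constants.

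We apply their observation to the metric itself, with no candidate map in hand. It shows that the metric is a seminorm near the diagonal of each cell of a suitable decomposition. From this we prove that **every piecewise-linear pseudometric embeds into Hilbert space, with distortion polynomial in the dimension and in the bit length of its coefficients**.

### 1.1 Related Works

**Spaces of bounded-size objects.** The closest earlier result is that of Bate and Garcia Pulido [4]. They embed unordered tuples under a partial transportation metric, a space that is not doubling. Majhi, Mitra and Virk [9] give a general construction for non-doubling spaces, whose maps are coarse embeddings and not bi-Lipschitz. For the $N$-point Gromov–Hausdorff and Gromov–Prokhorov spaces, the topological dimensions were computed in [8].

**General embedding theorems.** Seo [12] glues local embeddings of a doubling space along a Whitney decomposition. Chakarov et al. [13] study Bourgain's theorem for finite unions of Euclidean spaces. Our spaces need not be doubling, and need not split into finitely many polyhedra on which the metric is comparable to a seminorm. Walsberg [10] studies the topology of definable metric spaces, a class that contains ours. Our theorem does not extend to that class: the Korányi metric on the Heisenberg group is semialgebraic and has no bi-Lipschitz embedding into Hilbert space, by the Pansu–Semmes argument [11].

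**Techniques.** Lemma 3.4 is a form of Hoffman's error bound [14], and Lemma A.1 is a variant of a lemma of Goemans [15]. Gluing across Whitney scales appears in [4, 5, 12], and truncation by a Gaussian kernel in [19]. Appendix A.5 adapts the random partitions of Calinescu, Karloff and Rabani [16], and converts them to embeddings as Rao does [17]. Appendix A.6 uses Bourgain's random subsets, with levels indexed by ball volume as in [18].

## 2 Problem Setting

**Piecewise-linear pseudometrics.** A *polyhedron* is an intersection of finitely many closed half-spaces, and a *polytope* is a bounded polyhedron. A pseudometric satisfies the metric axioms, except that distinct points may be at distance zero.

**Definition.** A pseudometric $\rho$ on a nonempty polyhedron $X\subseteq\mathbb R^n$ is *piecewise linear* (PL) if $X\times X$ is a finite union of nonempty polyhedra $P$, called *pieces*, on each of which $\rho$ equals an affine function $\lambda_P$.

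**Height.** An affine map has *height at most $H$* if it equals $z\mapsto(Mz+v)/q$, where $q\ge1$ and all entries of $M$ and $v$ are integers of absolute value at most $H$. A polyhedron has height at most $H$ if it is defined by inequalities of height at most $H$. We say that $\rho$ has height at most $H$ if $X$, the pieces and the functions $\lambda_P$ do. We write
$$L=\log_2(2nH).$$
Suppose that $X$ has height at most $H$, and that $\rho$ is built by finitely many minima and maxima from integer affine functions of height at most $H$. Then $\rho$ has height at most $2H$, since the pieces can be cut out by pairwise comparisons.

**Distortion.** The *Euclidean distortion* $c_2(X,\rho)$ is the infimum of the numbers $D$ for which some map $E$ into Hilbert space satisfies
$$\rho(x,y)\le\|E(x)-E(y)\|\le D\rho(x,y)\qquad\forall x,y\in X.$$
It equals the supremum of the distortions of the finite subsets of $X$ [6, Proposition 31].

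We also need a version for a bounded range of scales. For $\Omega\ge2$, let $D(\Omega)$ be the infimum of the numbers $D$ with the following property. For every finite $F\subseteq X$ and $r>0$, some $D$-Lipschitz map $\Psi$ from $F$ to Hilbert space satisfies
$$\|\Psi(x)-\Psi(y)\|\ge\rho(x,y)\quad\text{whenever }r\le\rho(x,y)\le\Omega r.$$
Lipschitz constants of maps on $X$ always refer to $\rho$.

**An example.** On $[0,1]^2$, let
$$\rho((a,t),(a',t'))=\min\{|a-a'|+|t-t'|,\ t+t'\}.$$
This is a square with one side collapsed to a point. The points $(2kt,t)$, for integers $0\le k\le 1/(2t)$, are at mutual distance $2t$. The space therefore contains arbitrarily large equilateral sets and has no bi-Lipschitz embedding into any $\mathbb R^m$. Thus an infinite-dimensional target is necessary in general.

## 3 Main Contributions

We first state the embedding theorem and a lower bound, and then describe the steps of the proof.

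**Theorem 3.1.** (Proof in Appendices A.1–A.6) *Every PL pseudometric $\rho$ on a polyhedron $X\subseteq\mathbb R^n$ has $c_2(X,\rho)<\infty$. If $\rho$ has height at most $H$, then*
$$c_2(X,\rho)\le\min\big\{C\,n^{13/2}\log^{3/2}(2nH),\ \ C^{\,n}\log(2H)\big\},$$
*where $C$ is an absolute constant.*

The first assertion allows arbitrary real coefficients. Neither assertion assumes compactness or homogeneity.

**Theorem 3.2.** (Proof in Appendix A.7) *There are absolute constants $c,C>0$ such that, whenever $H\ge Cn^2$, some PL pseudometric of height at most $H$ on a cube in $\mathbb R^n$ has Euclidean distortion at least $c\,n\log H$.*

Thus in every fixed dimension the worst-case distortion is $\Theta(\log H)$. The construction in Theorem 3.2 also places the metric of any connected $N$-vertex graph inside a PL pseudometric with $n=1$ and $H=O(N^2)$. So Theorem 3.1 contains Bourgain's bound for graphs.

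**From zero sets to seminorms.** Our starting point is the following result.

**Lemma 3.3** (Sverdlov et al. [1]). *If two nonnegative PL functions $f,g$ on a polytope have the same zero set, then $cg\le f\le Cg$ for some $c,C>0$.*

Their proof compares the two functions at the vertices of each piece. The same argument gives the quantitative form that we need.

**Lemma 3.4.** (Proof in Appendix A.1) *Let $Q$ be a polyhedron in an orthant of $\mathbb R^m$, and let $\lambda$ be affine and nonnegative on $Q$. There is $\kappa\ge1$ such that every $z\in Q$ with $\lambda(z)<1/\kappa$ is within $\ell_\infty$-distance $\kappa\lambda(z)$ of a zero of $\lambda$ in $Q$. If $Q$ and $\lambda$ have height at most $H$, one can take $\kappa=(2mH)^{O(m)}$.*

We decompose $X$ into cells so that, within a cell and away from its boundary, $\rho$ vanishes only on the diagonal. Lemma 3.4 then forces pairs at small distance to be near the diagonal, where $\rho$ is a seminorm. This supplies linear coordinates around a point $x$ at every scale, except those comparable to the distance from $x$ to some cell.

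There can be exponentially many cells. However, all these distances are affine functions of the same $n$ numbers, with bounded height. They therefore fall into only $O(n)$ bounded ranges of scales, which gives the following reduction.

**Theorem 3.5.** (Proof in Appendix A.3) *For every PL pseudometric there are $m$ and $\Omega$ such that*
$$c_2(X,\rho)=O\big(\sqrt m\,(n+D(\Omega))\big).$$
*For height at most $H$, one can take $m=O(n)$ and $\log\Omega=O(n^2L)$.*

**A bounded range of scales.** Standard arguments bound $D(\Omega)$ through the volume growth of balls. Here that growth can be unbounded, as in the example of Section 2. We use instead that the volumes of concentric balls take few orders of magnitude, however far apart these may be. Applied to $n$-dimensional volume, this gives the optimal dependence on $H$. Applied to one coordinate at a time, with a fresh random radius for each coordinate, it gives polynomial dependence on $n$.

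**Theorem 3.6.** (Proof in Appendices A.4–A.6) *For every PL pseudometric and every $\Omega\ge2$, $D(\Omega)$ is finite. For height at most $H$,*
$$D(\Omega)=O\big(n^5L\sqrt{\log\Omega}\big)\qquad\text{and}\qquad D(\Omega)\le2^{O(n)}(L+\log\Omega).$$

Theorem 3.1 follows by substituting these bounds into Theorem 3.5.

## 4 Metric Spaces, Measure Spaces, and Learned Metrics

**Gromov–Hausdorff distance.** Let $\mathcal{GH}_N$ be the space of isometry classes of metric spaces with at most $N$ points, where $N\ge2$. It is parametrized by the cone $X\subseteq\mathbb R^n$ of pseudometrics on $[N]$, with $n=\binom N2$, and
$$2d_{GH}(x,y)=\min_R\ \operatorname{dis}R,\qquad \operatorname{dis}R=\max_{(i,k),(j,l)\in R}|x_{ij}-y_{kl}|.$$
Here $R\subseteq[N]^2$ ranges over correspondences. This pseudometric has height $O(1)$.

**Corollary 4.1.** $c_2(\mathcal{GH}_N)=O(N^{13}\log^{3/2}N)$.

Polynomial growth is necessary. The space $\mathcal{GH}_N$ contains a ball of $\ell_\infty^n$ [20], so its distortion is at least $\sqrt n$. If control of the constants is not required, Lemma 3.3 also gives a finite-dimensional embedding.

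**Proposition 4.2.** (Proof in Appendix A.8) *$\mathcal{GH}_N$ has a PL bi-Lipschitz embedding into $\mathbb R^{N(N-1)}$.*

The target dimension is twice the topological dimension of $\mathcal{GH}_N$ [8].

**Gromov–Prokhorov distance.** An $N$-point metric measure space is a pair $(x,\mu)$, with $x\in X$ and $\mu$ in the probability simplex. The Gromov–Prokhorov distance is within a factor $2$ of Gromov's box distance $\square$ [21]. The latter is the minimum of $\max\{\operatorname{dis}R,1-\pi(R)\}$ over all relations $R$ and couplings $\pi$ [8, (2.1)]. By the max-flow min-cut theorem,
$$\square\big((x,\mu),(y,\nu)\big)=\min_{R\subseteq[N]^2}\max\Big\{\operatorname{dis}R,\ \max_{I\subseteq[N]}\big(\mu(I)-\nu(R(I))\big)\Big\}.$$
This again has height $O(1)$.

**Corollary 4.3.** *The Gromov–Prokhorov distance between metric measure spaces with at most $N$ points has Euclidean distortion $O(N^{13}\log^{3/2}N)$.*

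No finite-dimensional embedding exists here, since the uniform two-point spaces already contain an infinite equilateral set for $\square$ [8, Example 2.5].

**Learned metrics.** Consider a ReLU network of depth $d$ and width $w\ge2n$, whose weights and biases are multiples of $2^{-b}$ in $[-2^b,2^b]$. On each activation region, every neuron is affine with height $2^{O(d(b+\log w))}$. If the network computes a pseudometric on $\mathbb R^n$, that pseudometric therefore has Euclidean distortion polynomial in $n$, $d$, $b$ and $\log w$.

## 5 Conclusion

Piecewise linearity alone guarantees a bi-Lipschitz embedding into Hilbert space, with distortion polynomial in the dimension and the bit length. The dependence on the bit length is optimal in each fixed dimension.

The result is an existence theorem and gives no efficient way to evaluate the embedding. We do not expect the exponent $13/2$ to be optimal. We also leave open whether our two bounds can be merged into a single bound $n^{O(1)}\log(2H)$.

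## References

[1] Y. Sverdlov, Y. Davidson, N. Dym, T. Amir. FSW-GNN: A bi-Lipschitz WL-equivalent graph neural network. arXiv:2410.09118.

[2] J. Bourgain. On Lipschitz embedding of finite metric spaces in Hilbert space. *Israel J. Math.*, 1985.

[3] N. Linial, E. London, Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. *Combinatorica*, 1995.

[4] D. Bate, A. L. Garcia Pulido. Bi-Lipschitz embeddings of the space of unordered $m$-tuples with a partial transportation metric. *Math. Ann.*, 2024.

[5] S. Eriksson-Bique. Quantitative bi-Lipschitz embeddings of bounded-curvature manifolds and orbifolds. *Geom. Topol.*, 2018.

[6] J. Cahill, J. Iverson, D. Mixon. Towards a bilipschitz invariant theory. arXiv:2305.17241.

[7] N. Zava. Coarse and bi-Lipschitz embeddability of subspaces of the Gromov–Hausdorff space into Hilbert spaces. *Algebr. Geom. Topol.*, 2025.

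[8] H. Nakajima, T. Yamauchi, N. Zava. Topological dimension of the Gromov–Hausdorff and Gromov–Prokhorov spaces. arXiv:2502.11615.

[9] S. Majhi, A. Mitra, Ž. Virk. Coarse embeddings beyond doubling: persistence diagrams and multiparameter modules. arXiv:2611.12866.

[10] E. Walsberg. On the topology of metric spaces definable in o-minimal expansions of fields. arXiv:1510.07291.

[11] S. Semmes. On the nonexistence of bilipschitz parameterizations and geometric problems about $A_\infty$-weights. *Rev. Mat. Iberoam.*, 1996.

[12] J. Seo. A characterization of bi-Lipschitz embeddable metric spaces in terms of local bi-Lipschitz embeddability. *Math. Res. Lett.*, 2011.

[13] D. Chakarov, S. Mahabadi, Y. Makarychev, A. Vakilian. Bourgain's theorem for a union of Euclidean metric spaces. arXiv:2611.08546.

[14] A. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 1952.

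[15] T. Radzik. Fractional combinatorial optimization. *Handbook of Combinatorial Optimization*, 1998.

[16] G. Calinescu, H. Karloff, Y. Rabani. Approximation algorithms for the 0-extension problem. *SODA*, 2001.

[17] S. Rao. Small distortion and volume preserving embeddings for planar and Euclidean metrics. *SoCG*, 1999.

[18] R. Krauthgamer, J. Lee, M. Mendel, A. Naor. Measured descent: a new embedding method for finite metrics. *GAFA*, 2005.

[19] M. Mendel, A. Naor. Euclidean quotients of finite metric spaces. *Adv. Math.*, 2004.

[20] S. Iliadis, A. Ivanov, A. Tuzhilin. Local structure of Gromov–Hausdorff space, and isometric embeddings of finite metric spaces into this space. arXiv:1604.07615.

[21] W. Löhr. Equivalence of Gromov–Prohorov- and Gromov's box-metric on the space of metric measure spaces. *Electron. Commun. Probab.*, 2013.

## A Proofs

Bounds involving $H$ or $L$ refer to the case of height at most $H$. With real coefficients, the corresponding constants are finite and depend only on the description of $\rho$.

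Let $\mathcal L$ consist of the functions $\lambda_P$ and the affine functions defining the pieces. The signs of $\mathcal L$ at a point of $\mathbb R^{2n}$ determine which pieces contain it, and whether $\rho$ vanishes there. Since $|\mathcal L|\le2^{O(nL)}$, there are $2^{O(n^2L)}$ sign patterns. After discarding redundant pieces, we may assume that there are $2^{O(n^2L)}$ pieces.

Let $\Lambda\ge1$ bound the $\ell_1$-norms of the gradients of the functions in $\mathcal L$. For height at most $H$ we take $\Lambda=2nH$. Following the segment from $(x,x)$ to $(x,y)$ gives
$$\rho(x,y)\le\Lambda\|x-y\|_\infty.\tag{1}$$
We set $\rho(x,\emptyset)=\infty$.

### A.1 Linear inequalities

We use Cramer's rule in the following form.

**(V)** Let $Q\subseteq\mathbb R^m\times\mathbb R^k$ be a polyhedron. There is a finite set of affine maps $T:\mathbb R^m\to\mathbb R^k$ such that, for every $u$, every vertex of $\{z:(u,z)\in Q\}$ equals $T(u)$ for one of them. If $Q$ has height at most $H'$, these maps have height $(2kH')^{O(k)}$.

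Indeed, a vertex solves $k$ independent tight constraints. In the same way, the extreme rays of a polyhedron containing no line are generated by integer vectors obeying this bound.

*Proof of Lemma 3.4.* Write $z=\sum_i\theta_iv_i+\sum_j\mu_jw_j$, a convex combination of vertices plus a nonnegative combination of generators of extreme rays. Let $\lambda^0$ be the linear part of $\lambda$. All the numbers $\lambda(v_i)$ and $\lambda^0(w_j)$ are nonnegative.

Choose $d\ge1$ so that those which are nonzero are at least $1/d$, and so that $\|v_i\|_\infty,\|w_j\|_\infty\le d$. By (V), $d=(2mH)^{O(m)}$ suffices. Put $\kappa=2d^2$.

If $\lambda(z)<1/\kappa$, some vertex $v_0$ has $\lambda(v_0)=0$. In the expression for $z$, replace each $v_i$ with $\lambda(v_i)>0$ by $v_0$, and delete each $w_j$ with $\lambda^0(w_j)>0$. The result is a zero of $\lambda$ in $Q$. The affected coefficients sum to at most $d\lambda(z)$, so the point has moved by at most $2d^2\lambda(z)$. ∎

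**Lemma A.1.** *Let $u\in\mathbb R^m$, and let $B\ge m+1\ge2$ be an integer. The values $|\ell(u)|$, over all affine functions $\ell$ of height at most $B$, meet only $O(m)$ of the intervals $[B^b,B^{b+1})$, $b\in\mathbb Z$.*

*Proof.* Suppose they meet $s$ intervals whose indices $b$ are congruent modulo $3$. Clearing denominators gives integer affine functions $a_b$, with coefficients bounded by $B$, such that $a_b(u)\in[B^b,B^{b+2})$. Each of these values exceeds $B$ times the preceding one.

Hence the $B^s$ combinations $\sum_b k_ba_b$, with $k_b\in\{0,\dots,B-1\}$, take distinct values at $u$. They are integer affine functions with coefficients bounded by $sB^2$, so $B^s\le(3sB^2)^{m+1}$. Put $t=s/(m+1)$. Since $m+1\le B$, we get $B^{t-3}\le3t$, and so $t=O(1)$. ∎

### A.2 Cells on which the metric is a seminorm

For a polyhedron $S$, write $S^\circ$ for its relative interior and $\partial S$ for its relative boundary.

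**Lemma A.2.** *There are a constant $K=2^{O(n^2L)}$ and a finite cover $\mathcal S$ of $X$ by polyhedra $S\subseteq X$ of height $2^{O(nL)}$, called cells, with the following properties.*

1. *Each $S$ lies in an orthant, and $\partial S$ is a union of cells of smaller dimension.*
2. *There is a seminorm $\|\cdot\|_S$ on the directions parallel to $S$ such that, for $p,q\in S$,*
$$K\rho(p,q)<\min\{1,\rho(p,\partial S)\}\ \Longrightarrow\ \rho(p,q)=\|p-q\|_S.\tag{2}$$

*Proof.* **The cells.** For $x\in X$, let $\sigma(x)$ be the point $y$ of the closed set $\{y\in X:\rho(x,y)=0\}$ that minimizes $(\|y\|_1,y_1,\dots,y_n)$ lexicographically. Then $\sigma(x)=\sigma(x')$ if and only if $\rho(x,x')=0$.

The point $\sigma(x)$ is a vertex of $\{y\in O:(x,y)\in P,\ \lambda_P(x,y)\le0\}$, for some piece $P$ and orthant $O$. By (V), it equals $Tx$ for some $T$ in a fixed finite set $\mathcal T$ of affine maps of height $2^{O(nL)}$.

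Partition $\mathbb R^n$ according to the signs of the following functions of $x$, where $a\in\mathcal L$, $T,T'\in\mathcal T$ and $\epsilon,\epsilon'\in\{\pm1\}^n$:
$$x_i,\quad a(x,x),\quad a(x,Tx),\quad (Tx)_i,\quad (Tx-T'x)_i,\quad \langle\epsilon,Tx\rangle-\langle\epsilon',T'x\rangle.$$
The signs of $a(x,x)$ determine whether $x\in X$. Let $\mathcal S$ consist of the closures of the parts contained in $X$. These are closed faces of a hyperplane arrangement, so property 1 holds.

The signs also determine which $T$ satisfy $Tx\in X$ and $\rho(x,Tx)=0$, and which of these gives the lexicographic minimum. Hence $\sigma$ is affine on each $S^\circ$. It follows that
$$p,q\in S,\quad\rho(p,q)=0,\quad\rho(p,\partial S)>0\quad\Longrightarrow\quad p=q.\tag{3}$$
Indeed, both points lie in $S^\circ$. If they were distinct, $\sigma$ would be constant on the part of their line inside $S^\circ$. Since $S$ contains no line, this line meets $\partial S$. Continuity would then give $\rho(p,\partial S)=0$.

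**The seminorm.** Let $v$ be parallel to $S$, and let $x\in S^\circ$. For $a\in\mathcal L$, write $a(x,x+tv)=a(x,x)+ta'(v)$. For small $t>0$, its sign is that of $a(x,x)$ if this is nonzero, and otherwise that of $a'(v)$. The resulting sign pattern $\pi(v)$ does not depend on $x$. The required smallness of $t$ is locally uniform in $x$.

Some piece $P$ contains all pairs with pattern $\pi(v)$. Being closed, it contains $(x,x)$ for all $x\in S^\circ$, so $\lambda_P(x,x)=0$. Define $\|v\|_S=\lambda_P'(v)$. Then
$$\rho(x,x+tv)=t\|v\|_S$$
whenever $x\in S^\circ$, $t>0$ and $(x,x+tv)$ has pattern $\pi(v)$. Taking $t$ small shows that $\|\cdot\|_S$ is positively homogeneous, and that it inherits symmetry and the triangle inequality from $\rho$.

**Proof of (2).** Let $\kappa=2^{O(n^2L)}$ be valid in Lemma 3.4 for each $\lambda_P$ on $P\cap(S\times S)$, and for each affine function $x\mapsto|a(x,x)|$ on $S$. Take any $K\ge2\Lambda^2\kappa^2$. Put $h=\min\{1,\rho(p,\partial S)\}$, and assume $K\rho(p,q)<h$.

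Lemma 3.4 gives $p',q'\in S$ with $\rho(p',q')=0$, within $\ell_\infty$-distance $\kappa\rho(p,q)$ of $p,q$ respectively. By (1), $\rho(p,p')<h$, so (3) gives $p'=q'$. Therefore
$$\|p-q\|_\infty\le2\kappa\rho(p,q).$$

Now let $a\in\mathcal L$ satisfy $a(p,p)\ne0$. The zeros of $a(x,x)$ in $S$ lie in $\partial S$. Lemma 3.4 and (1) thus give $|a(p,p)|\ge h/(\Lambda\kappa)$. On the other hand,
$$|a(p,q)-a(p,p)|\le2\Lambda\kappa\rho(p,q)<h/(\Lambda\kappa).$$
So $(p,q)$ has pattern $\pi(q-p)$, which proves (2). ∎

**Large scales.** Let $X_\infty$ be the recession cone of $X$. Intersecting with orthants and using (V), choose $o\in X$ and a point $z_P$ in each piece, all of height $2^{O(nL)}$.

The recession cones of the pieces cover $X_\infty\times X_\infty$, because every ray in $X\times X$ eventually stays in one piece. If $(u,v)$ lies in the recession cone of $P$, then
$$\rho\big(z_P+(u,v)\big)=\lambda_P(z_P)+\lambda_P^0(u,v),$$
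where $\lambda_P^0$ is the linear part of $\lambda_P$. By (1), the limit
$$\rho_\infty(u,v)=\lim_{t\to\infty}\rho(o+tu,o+tv)/t$$
exists and equals $\lambda_P^0(u,v)$. Thus $\rho_\infty$ is a homogeneous PL pseudometric on $X_\infty$, of height at most $H$. After enlarging $K$ to an integer, still of size $2^{O(n^2L)}$, we have
$$|\rho(o+u,o+v)-\rho_\infty(u,v)|\le K,\qquad \rho(x,o+X_\infty)\le K\tag{4}$$
for all $u,v\in X_\infty$ and $x\in X$. For the second bound, write $x$ as a convex combination of vertices of $X\cap O$ plus a recession vector, where $O$ is an orthant containing $x$.

Apply Lemma A.2 to $\rho_\infty$, and take $K$ large enough for this application too. All the functions in the construction are now linear, so the cells are cones. By scaling, (2) holds for $\rho_\infty$ without the minimum with $1$. We call the translates of these cones by $o$ the *far cells*, and the members of $\mathcal S$ the *near cells*.

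### A.3 Reduction to a bounded range of scales

**Lemma A.3.** *Let $F$ be a finite pseudometric space. For each index $i$, let $\Psi_i$ be a $\gamma$-Lipschitz map from $F$ to Hilbert space, and let $a_i:F\to[0,\infty)$ be $\gamma$-Lipschitz. Suppose that at most $m$ of the $a_i$ are nonzero at each point. Then some $O(\gamma\sqrt m)$-Lipschitz map $\Phi$ into Hilbert space satisfies*
$$\|\Phi(x)-\Phi(y)\|^2\ge\frac18\sum_i\min\{a_i(x),\|\Psi_i(x)-\Psi_i(y)\|\}^2\qquad\forall x,y\in F.$$

*Proof.* The Gaussian kernel is positive definite, so for each $r>0$ there is a map $\Theta_r$ between Hilbert spaces with
$$\langle\Theta_ru,\Theta_rv\rangle=r^2e^{-\|u-v\|^2/(2r^2)}.$$
It is $1$-Lipschitz and has constant norm $r$. Let $\tau:[0,\infty)\to[0,1]$ be $2$-Lipschitz, equal to $1$ on $[1,2]$, and zero outside $(1/2,4)$. Define
$$\Phi(x)=\bigoplus_{i}\bigoplus_{j\in\mathbb Z}\tau\big(2^{-j}a_i(x)\big)\,\Theta_{2^j}(\Psi_i(x)).$$
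Each summand is $3\gamma$-Lipschitz, and at most $3m$ are nonzero at each point. This gives the upper bound.

If $a_i(x)>0$, choose $r=2^j$ with $r\le a_i(x)<2r$, and put $t=\|\Psi_i(x)-\Psi_i(y)\|$. The $(i,j)$ summand equals $\Theta_r\Psi_i(x)$ at $x$, and is a multiple of $\Theta_r\Psi_i(y)$ at $y$. The squared distance between them is at least $r^2(1-e^{-t^2/r^2})\ge\frac12\min\{r,t\}^2$. ∎

*Proof of Theorem 3.5.* Fix a finite $F\subseteq X$, and put $A=100n$.

**Distances to the cells.** We define $1$-Lipschitz functions $h_0\ge h_1\ge\dots\ge h_J$ on $X$. Let $h_0$ be the constant $1+\operatorname{diam}F$. Then perform three kinds of steps, in this order.

1. For each far cell $S$, in order of increasing dimension, set $h_l=\min\{h_{l-1},K+\rho(\cdot,S)\}$.
2. In one further step, set $h_l=1$.
3. For each near cell $S$, in order of increasing dimension, set $h_l=\min\{h_{l-1},\rho(\cdot,S)\}$.

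Since the near cells cover $X$, we have $h_J=0$.

The distance $\rho(x,S)$ is the least of the values of finitely many linear programs, and is attained at a vertex. By (V), each $h_l(x)$ with $l\ge1$ is the value at $x$ of an affine function of height $2^{O(n^2L)}$. Choose an integer $B=2^{O(n^2L)}$ that exceeds this height, $10K$ and $A$.

By Lemma A.1, for each $x$ the numbers $h_l(x)$ meet at most $m=O(n)$ intervals $[B^b,B^{b+1})$. For real coefficients, take any $B>\max\{10K,A\}$ and $m=J+1$.

**Charts.** We claim that for each $l\ge1$ and $r>0$ there is a $4n$-Lipschitz map $\phi_{l,r}$ into Euclidean space such that $\|\phi_{l,r}(x)-\phi_{l,r}(y)\|\ge s$ whenever
$$0<s=\rho(x,y)\le r,\qquad h_{l-1}(x)\ge Br,\qquad h_l(x),h_l(y)\le s/A.\tag{5}$$
We may assume that some pair satisfies (5). This excludes the step of the second kind, where (5) would give $r\ge1$ and $h_{l-1}(x)\ge B$, while $h_{l-1}\le2K$ by (4).

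Let $S$ be the cell of step $l$. Put $e=K$ if $S$ is far and $e=0$ if it is near. Every pair satisfying (5) has $e\le s/A\le r$. Let
$$U=\{p\in S:h_{l-1}(p)\ge(B-2)r\}.$$
Since $\partial S$ is a union of earlier cells of the same kind, $h_{l-1}\le e+\rho(\cdot,\partial S)$. We deduce that
$$p,q\in U,\quad\rho(p,q)\le3r\quad\Longrightarrow\quad\big|\rho(p,q)-\|p-q\|_S\big|\le e.\tag{6}$$
For a near cell this follows from (2), since $\min\{1,\rho(p,\partial S)\}\ge(B-2)r>3Kr$. For a far cell, (4) gives $\rho_\infty(p-o,q-o)\le4r$ and $\rho_\infty(p-o,\partial S-o)\ge(B-4)r>4Kr$. So (2) applies to $\rho_\infty$, and (4) gives (6).

Auerbach's lemma, applied modulo the kernel of the seminorm, gives at most $n$ linear functionals $f_i$ with
$$\max_i|f_i(v)|\le\|v\|_S\le\sum_i|f_i(v)|.$$
Extend them linearly to $\mathbb R^n$, and let $\psi$ range over the functions $r\cos(f_i/r)$ and $r\sin(f_i/r)$. By (6) and $|\psi|\le r$, we have $|\psi(p)-\psi(q)|\le\rho(p,q)+e$ for all $p,q\in U$. Hence the McShane extension
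$$\tilde\psi(x)=\inf_{p\in U}\big(\psi(p)+\rho(x,p)\big)$$
is $1$-Lipschitz on $X$, and differs from $\psi$ by at most $e$ on $U$.

Let $x,y$ satisfy (5). At both points $h_l<h_{l-1}$, so there are $p,q\in S$ with $\rho(x,p),\rho(y,q)\le s/A$. These points lie in $U$. By (6), $\|p-q\|_S$ is within $3s/A$ of $s$, and in particular is at most $\pi r$. Comparing chords with arcs on a circle of radius $r$ gives
$$\sum_\psi|\tilde\psi(x)-\tilde\psi(y)|\ge\frac2\pi\|p-q\|_S-2n\cdot\frac{4s}A\ge\frac s2.$$
Thus $\phi_{l,r}=2\sqrt{2n}\,(\tilde\psi)_\psi$ proves the claim.

**Gluing.** For each $l\ge1$ and $r\in2^{\mathbb Z}$, pair the chart $\phi_{l,r}$ with the $2$-Lipschitz function
$$a_{l,r}=\Big(\min\Big\{\frac{h_{l-1}}B-\frac r2,\ 4r-\frac{h_{l-1}}B\Big\}-h_l\Big)_+.$$
If $a_{l,r}(x)>0$, then $h_l(x)<h_{l-1}(x)/B$. For distinct such $l$, the numbers $h_{l-1}(x)$ lie in distinct intervals $[B^b,B^{b+1})$. Each $l$ allows at most three values of $r$. So at most $3m$ of these functions are nonzero at $x$.

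Let $\Omega=B^4$. For each $b\in\mathbb Z$, choose a $(D(\Omega)+1)$-Lipschitz map $\Psi_b$ on $F$ that does not contract distances in $[B^{b-2},B^{b+2}]$. Pair it with the $A$-Lipschitz function
$$a_b=A\max_l\big(\min\{h_l-B^{b-1},\ B^{b+2}-h_l\}\big)_+.$$
Again at most $3m$ of these are nonzero at a point. Lemma A.3, applied to both families together, gives an $O(\sqrt m(n+D(\Omega)))$-Lipschitz map $\Phi$ on $F$.

Let $x,y\in F$ with $s=\rho(x,y)>0$. Take the least $l$ with $h_l(x),h_l(y)\le s/A$. Then $l\ge1$, and by symmetry we may assume $h:=h_{l-1}(x)>s/A$.

- If $h\ge2Bs$, choose $r\in2^{\mathbb Z}$ with $Br\le h<2Br$. Then (5) holds, and $a_{l,r}(x)\ge r/2-s/A\ge s/4$.
- If $h<2Bs$, choose $b$ with $h\in[B^b,B^{b+1})$. Then $s\in[B^{b-2},B^{b+2}]$, and $a_b(x)\ge Ah/2\ge s/2$.

In both cases Lemma A.3 gives $\|\Phi(x)-\Phi(y)\|\ge s/12$. The bounds do not depend on $F$, so the theorem follows. ∎

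### A.4 Counting grid points in balls

Fix a finite $F\subseteq X$, and choose $R_0$ so that $F\subseteq X_0:=X\cap[-R_0,R_0]^n$. For a mesh $\eta>0$, a point $x\in F$ and $R\ge0$, define
$$G(x,R)=\{c\in(\eta\mathbb Z)^n:\ \exists z\in X_0,\ \rho(x,z)\le R,\ \|z-c\|_\infty\le\eta\}.$$
These sets are nonempty, increase with $R$, and lie in one finite grid. By the triangle inequality and (1),
$$G(x,R)\subseteq G(y,R+\rho(x,y)),\tag{7}$$
$$G(x,R)\cap G(y,R)\ne\emptyset\ \Longrightarrow\ \rho(x,y)\le2R+2\Lambda\eta.\tag{8}$$
For $c\in(\eta\mathbb Z)^i$ and $1\le k\le n-i$, let $G_k(x,R,c)$ be the set of $a\in(\eta\mathbb Z)^k$ such that $(c,a)$ is an initial segment of a point of $G(x,R)$.

**Lemma A.4.** *Fix $x,c,k$ and $W\ge2$. As $R$ ranges over $[0,W\eta]$, the numbers $|G_k(x,R,c)|$ meet*
$$O\left(\binom{2n+2+k}{k}\,(n^2L+k\log W)\right)$$
*dyadic intervals $[2^j,2^{j+1})$. For real coefficients, the number of intervals is bounded in terms of $\rho$ and $W$ only.*

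*Proof.* Put $I=[-\eta,\eta]^k$. For each piece $P$, let $Q_P$ be the projection to coordinates $i+1,\dots,i+k$ of the polytope
$$\{z\in[-R_0,R_0]^n:\ (x,z)\in P,\ \lambda_P(x,z)\le R,\ |z_j-c_j|\le\eta\text{ for }j\le i\}.$$
Then $G_k(x,R,c)$ is the set of grid points in $\bigcup_P(Q_P+I)$. Assume that it is nonempty.

For a nonempty convex set $Q$ and $t\ge1$, the set $Q+tI$ lies in a translate of $t(Q+I)$. Therefore
$$\operatorname{vol}(Q+tI)\le t^k\operatorname{vol}(Q+I).\tag{9}$$
The cubes of side $\eta$ centered at the grid points of $Q+I$ cover $Q+\frac12I$ and lie in $Q+\frac32I$. By (9), which holds for cubes $I$ of any size, their total volume is within a factor $2^k$ of $\operatorname{vol}(Q+I)$. There are $2^{O(n^2L)}$ pieces. Hence $\eta^k|G_k(x,R,c)|$ is within a factor $2^{O(n^2L)}$ of $\operatorname{vol}(Q_P+I)$ for some $P$.

Put $u=(x,c,R_0,\eta)$, which has at most $2n+2$ coordinates and does not depend on $R$. By (V), $Q_P$ is the convex hull of points $T(u,R)$, with $T$ of height $2^{O(nL)}$. In these expressions replace $R$ by $\eta\lfloor R/\eta\rfloor$, and call the new convex hull $Q'$. Each point moves by at most $2^{O(nL)}\eta$. By (9), the volumes of $Q_P+I$ and $Q'+I$ are within a factor $2^{O(n^2L)}$.

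The vertices of $Q'+I$ are values at $u$ of affine maps of height $2^{O(nL)}W$. The volume of a $k$-dimensional polytope is within a factor $k^k$ of the largest volume of a simplex on its vertices, and the volume of a simplex is given by a determinant. So $\eta^k|G_k(x,R,c)|$ is within a factor $2^{O(n^2L)}$ of $|f(u)|$, for some polynomial $f$ of degree at most $k$.

Regard $f$ as an affine function of the monomials of $u$ of degree at most $k$. There are at most $\binom{2n+2+k}{k}\le2^{3n+2}$ such monomials, and $f$ has height $2^{O(k(nL+\log W))}$. Apply Lemma A.1 with $\log B=O(n^2L+k\log W)$, taking $B$ also larger than the comparison factor above. This gives the stated bound.

With real coefficients, the comparison factor depends only on $\rho$, and $f$ belongs to a finite list depending only on $\rho$ and $W$. This gives the last assertion. ∎

### A.5 Theorem 3.6: polynomial dependence on the dimension

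**Lemma A.5.** *There is $\alpha=O(n^5L)$ with the following property. For every $\Delta>0$ there is a random partition of $F$ into sets of diameter at most $\Delta$ such that, for each $x\in F$, with probability at least $1/2$ the part of $x$ contains all $y\in F$ with $\rho(x,y)\le\Delta/\alpha$.*

*Proof.* Let $w$ be a positive integer, to be chosen below. Put $t=\Delta/(4nw)$ and $\eta=t/\Lambda$.

For each $i\in[n]$, choose a uniformly random ordering of the finitely many possible grid coordinates. Also choose $k_i$ uniformly in $[w]$, with all choices independent. Set
$$R_i=\big(2(i-1)w+2k_i-1\big)t.$$
Recursively, let $c_i(x)$ be the first element of $G_1(x,R_i,c_{<i}(x))$ in the $i$-th ordering. This set is nonempty because the radii increase.

Partition $F$ by the value of $c(x)\in G(x,R_n)$. By (8), each part has diameter at most $2R_n+2t\le\Delta$.

Fix $x$. Call stage $i$ *successful* if the first element of $G_1(x,R_i+t,c_{<i}(x))$ belongs to $G_1(x,R_i-t,c_{<i}(x))$. If $\rho(x,y)\le t$, then by (7) the set $G_1(y,R_i,c_{<i}(x))$ lies between these two sets. So if all stages are successful, induction on $i$ gives $c(y)=c(x)$ for every such $y$.

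Condition on the stages before $i$, which fixes $c_{<i}(x)$. For $0\le k\le w$, put
$$v_k=\big|G_1\big(x,\ 2((i-1)w+k)t,\ c_{<i}(x)\big)\big|.$$
Then $1\le v_0\le\dots\le v_w$, and stage $i$ fails with probability
$$\frac1w\sum_{k=1}^w\frac{v_k-v_{k-1}}{v_k}.$$
By Lemma A.4 with $W=2nw\Lambda$, the $v_k$ meet at most $M=O(n(n^2L+\log w))$ dyadic intervals. Fewer than $M$ terms pass from one interval to another, and each is at most $1$. The terms within an interval $[2^j,2^{j+1})$ sum to at most $1$, since their numerators sum to at most $2^j$. So the failure probability is at most $2M/w$.

We can choose $w=O(n^4L)$ with $w\ge4nM$. Then all stages succeed with probability at least $1/2$, and we take $\alpha=4nw$. ∎

Let $Q(x)$ be the part containing $x$, and let the $e_Q$ be orthonormal vectors indexed by the subsets of $F$. Consider
$$x\longmapsto\min\{\Delta/\alpha,\ \rho(x,F\setminus Q(x))\}\,e_{Q(x)}$$
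as a map into the Hilbert space of square-integrable random vectors. It is $2$-Lipschitz. If $\rho(x,y)>\Delta$, then $x$ and $y$ always lie in different parts, so their images are at distance at least $\Delta/(\sqrt2\alpha)$.

Take the direct sum of these maps over the $O(\log\Omega)$ powers of two $\Delta\in[r/2,\Omega r]$. Every distance $s\in[r,\Omega r]$ satisfies $\Delta<s\le2\Delta$ for one of them. Rescaling gives $D(\Omega)=O(\alpha\sqrt{\log\Omega})$, which is the first bound of Theorem 3.6. ∎

### A.6 Theorem 3.6: optimal dependence on the height

Fix $r>0$, and put $\eta=r/(4\Lambda)$. For each integer $i\ge0$, let $a_i(x)$ be the length of the interval
$$\{R\in[0,\Omega r]:\ 2^i\le|G(x,R)|<2^{i+1}\}.$$
By (7), the radius at which $|G(x,\cdot)|$ first reaches a given value, truncated at $\Omega r$, is a $1$-Lipschitz function of $x$. So $a_i$ is $2$-Lipschitz.

Apply Lemma A.4 with the empty prefix, $k=n$ and $W=4\Lambda\Omega$. At each point, at most
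$$M=2^{O(n)}(L+\log\Omega)$$
of the $a_i$ are nonzero. For real coefficients, the same holds with $M$ depending only on $\rho$ and $\Omega$.

Let $Z_i$ contain each point of the finite grid independently with probability $2^{-i-2}$. Define the random variable
$$\Psi_i(x)=\min\big\{\Omega r,\ \inf\{R\ge0:G(x,R)\cap Z_i\ne\emptyset\}\big\}.$$
By (7), $\Psi_i$ is a $1$-Lipschitz map into $L_2$. Moreover, $|\Psi_i(x)-\Psi_i(y)|$ is the measure of the set of $R\in[0,\Omega r]$ for which $Z_i$ meets exactly one of $G(x,R)$ and $G(y,R)$.

Let $s=\rho(x,y)\in[r,\Omega r]$. For $R<s/4$, these two sets are disjoint by (8). Let $s_i$ be the length of the set of $R\in[0,s/4)$ with $2^i\le|G(x,R)|<2^{i+1}$.

For such $R$, the set $Z_i$ meets $G(x,R)$ with probability between $1/5$ and $1/2$, independently of whether it meets $G(y,R)$. So it meets exactly one of them with probability at least $1/5$. Hence
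$$\|\Psi_i(x)-\Psi_i(y)\|_{L_2}\ge s_i/5,\qquad a_i(x)\ge s_i.$$
The $s_i$ sum to $s/4$, and at most $M$ of them are nonzero, so $\sum_is_i^2\ge s^2/(16M)$.

Lemma A.3 now gives an $O(\sqrt M)$-Lipschitz map that separates each such pair by at least $s/(60\sqrt M)$. Thus $D(\Omega)=O(M)$. This completes the proof of Theorem 3.6, and hence of Theorem 3.1. ∎

### A.7 The lower bound

*Proof of Theorem 3.2.* Let $k=\lfloor H^{1/4}\rfloor$. Take a bounded-degree expander with between $k^n/2$ and $k^n$ vertices. Its shortest-path metric $d$ has diameter $\delta=O(n\log k)$, and Euclidean distortion at least a constant times $n\log k$ [3].

Identify the vertices with distinct points of $[k]^n$. On the cube $[1,k]^n$, define
$$f_w(x)=\min_v\big(d(v,w)+\delta\|x-v\|_\infty\big),\qquad\rho(x,y)=\max_w|f_w(x)-f_w(y)|,$$
where $v$ and $w$ range over the vertices. At a vertex $v$ we have $f_w(v)=d(v,w)$, so the pseudometric $\rho$ extends $d$.

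The function $\rho$ is built by minima and maxima from integer affine functions with coefficients $O(\delta k)=O(nk\log k)$. Its height is therefore at most $H$, provided that $H\ge Cn^2$ with $C$ large enough. ∎

### A.8 The Gromov–Hausdorff space in finite dimension

*Proof of Proposition 4.2.* Write $\rho=d_{GH}$. For each ordering of the $n=\binom N2$ pairs, let $S\subseteq X$ be the cone of pseudometrics that are nondecreasing along it. These cones cover $X$.

We first show that $\rho$ is a metric on each $S$. Suppose $p,q\in S$ have isometric metric quotients. The pairs on which $p$ vanishes form an initial segment of the ordering, and likewise for $q$. So one of the two induced partitions of $[N]$ refines the other. They have the same number of classes, and hence coincide. On pairs of class representatives, $p$ and $q$ then list the same multiset of distances in the same nondecreasing order. Thus $p=q$.

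By Lemma 3.3 on the unit cube and homogeneity, there is $C$ with $\|p-q\|_\infty\le C\rho(p,q)$ on every $S$. Let $E$ have the coordinates
$$\rho(x,S)\qquad\text{and}\qquad\min_{p\in S}\big(p_{ij}+C\rho(x,p)\big),$$
over all cones $S$ and pairs $ij$. These functions are homogeneous and Lipschitz with respect to $\rho$. They are PL by (1) and linear programming. At a point $q\in S$, the second function equals $q_{ij}$.

If $\rho(x,y)=0$, then $E(x)=E(y)$. Conversely, suppose $E(x)=E(y)$, with $x\in S$. Then $\rho(y,S)=0$, so $\rho(y,q)=0$ for some $q\in S$. The remaining coordinates give $q=x$. Hence $\|E(x)-E(y)\|_1$ and $\rho(x,y)$ have the same zeros. By Lemma 3.3 and homogeneity, $E$ is bi-Lipschitz.

Finally, the differences $E(x)-E(y)$ lie in finitely many linear subspaces of dimension at most $2n$. A generic linear map into $\mathbb R^{2n}$ is injective on each of them, and hence bounded below on their union. Composing it with $E$ gives the required embedding. ∎
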